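# A DOUBLY EXPONENTIAL LOWER BOUND FOR A TRUST REGION METHOD FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Jiang, Fukushima, Qi, and Sun drives the residual to zero on every linear complementarity problem whose matrix is a $P_0$- and $R_0$-matrix. We construct such problems of order $n$, with data of $O(\log n)$ bits per entry, on which the method needs $2^{2^{\Omega(n)}}$ iterations in exact arithmetic to reach a fixed accuracy. For $l_\infty$ trust regions this holds from an explicit starting point with equally short entries and for all parameter values, provided that ties in the subproblem are resolved at extreme points. After an affine change of variables, it holds without any tie rule for the parameters and the nonmonotone test of the original implementation. For Euclidean trust regions it holds when rejected radii are halved, under two further parameter restrictions, from a starting point that need not have a short encoding. A doubly exponential upper bound shows that this order of growth is exact.

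**Key words.** linear complementarity problem, generalized complementarity problem, trust region method, $P_0$-matrix, worst-case complexity

**AMS subject classifications.** 90C33, 90C60, 65K10

## 1. Introduction

Given $F,G:\Re^n\to\Re^n$, the generalized complementarity problem (GCP) asks for a point $x$ with
$$F(x)\ge0,\qquad G(x)\ge0,\qquad F(x)^TG(x)=0. \tag{1.1}$$
The case $G(x)=x$, $F(x)=Mx+q$ is the linear complementarity problem (LCP).

Jiang, Fukushima, Qi, and Sun [12] solve (1.1) by applying a trust region method to the least squares reformulation based on Fischer's function [9]. Their subproblems are solved exactly, and every iteration opens with a radius no smaller than a fixed constant. They prove that accumulation points are stationary for the merit function, and they give a regularity condition under which stationary points solve (1.1). Like the earlier conditions in [5, 7], it covers the LCP with a $P_0$-matrix. If the matrix is also an $R_0$-matrix, then the level sets are bounded and the residual tends to zero from every starting point. No bound on the number of iterations is given in [12].

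Several lower bounds are available for related methods. Pivoting methods can take exponentially many steps [8, 13]; see [3] for a recent result. A globalized Newton method for the minimum map can take $n$ iterations [6], and mesh-dependent growth for active set methods is studied in [14]. Evaluation complexity in smooth optimization [2, 16] concerns the dependence on a gradient tolerance over classes of functions. We know of no lower bound for a Newton-type LCP method with guaranteed convergence that is more than exponential in the size of the problem. Exponential time is a natural benchmark, since any LCP can be solved by examining $2^n$ linear programs.

In this paper we show that the method of [12] can be far slower than this enumeration. For each odd $n\ge9$ and each integer $R\ge C_*n^2$, where $C_*$ depends only on the parameters of the method, we construct a sparse LCP with a $P_0$- and $R_0$-matrix. Its data are multiples of $1/5$ bounded by $5R$. The residual starts below $3.5$ and stays above $3$ for
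$$R^{\,3^{(n-7)/2}}$$
iterations.

Theorem 5.1 proves this for the $l_\infty$ norm and an explicit starting point. It covers arbitrary parameters under a tie rule. For an equivalent GCP it also covers the version implemented in [12], with no tie rule. Theorem 6.1 treats the Euclidean norm, under restrictions on the parameters and with a specially chosen starting point. Theorem 7.1 gives an upper bound of the same doubly exponential form. For $P$-matrices and for positive semidefinite $R_0$-matrices the count is at most singly exponential. Thus the extension of global convergence to $P_0$-matrices costs a second exponential.

Sections 2 and 3 recall the reformulation and the algorithm. Section 4 contains the construction. The lower bounds are proved in sections 5 and 6, and the upper bounds in section 7. Section 8 lists some remaining questions.

As for notation, $\|\cdot\|$ is the norm defining the trust region, either $\|\cdot\|_\infty$ or $\|\cdot\|_2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the parameters of the algorithm, and never on $n$, $R$, or the iteration index.

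## 2. Reformulation and preliminaries

Let
$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad H_i(x):=\phi(F_i(x),G_i(x)),\qquad \Phi:=\tfrac12\|H\|_2^2 .$$
The zeros of $H$ are the solutions of (1.1), and we call $\|H\|_2$ the residual. The function $\phi$ is symmetric, convex, and positively homogeneous.

The gradient of $\theta:=\frac12\phi^2$ is positively homogeneous and smooth away from the origin, so it is globally Lipschitz. We have $\nabla\Phi(x)=V^TH(x)$ for every $V$ in the set $\partial_BH(x)$ of limiting Jacobians [12, section 2]. For affine $F$ and $G$ there is therefore a number
$$\Lambda\le C\bigl(\|\nabla F\|_2^2+\|\nabla G\|_2^2\bigr) \tag{2.1}$$
that bounds both the Lipschitz constant of $\nabla\Phi$ and every $\|V\|_2^2$.

A $P_0$-matrix has nonnegative principal minors, and a $P$-matrix has positive ones. The matrix $M$ is an $R_0$-matrix if $\min\{x,Mx\}=0$ only for $x=0$; see [4]. We use two known facts.

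* If $\nabla G$ is invertible and $\nabla F^T(\nabla G^T)^{-1}$ is a $P_0$-matrix, then every stationary point of $\Phi$ solves (1.1) [12, section 4].
* The inequality $|\phi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ holds [17]. Hence $\Phi$ has bounded level sets for an LCP with an $R_0$-matrix.

The upper bound also needs the following result.

**LEMMA 2.1** [11, Theorem 1]. *Let a subset of $\Re^k$, $k\ge2$, be defined by $l$ polynomial equations and weak inequalities, and let $p$ be a further polynomial. Suppose all these polynomials have degree at most an even number $d$ and integer coefficients bounded in absolute value by $A\ge2k+2l$. If the minimum of $p$ over a compact connected component of the set is nonzero, then its absolute value is at least*
$$\bigl(2^{4-k/2}A\,d^k\bigr)^{-k2^kd^k}.$$

## 3. Algorithm

The method of [12] has parameters $0<\alpha_1<\alpha_2<1<\alpha$, $0<\rho_1<\rho_2<1$, and $\Delta_{\min},\Delta_1>0$. We write $g^k:=\nabla\Phi(x^k)$.

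**ALGORITHM** (iteration $k=1,2,\dots$).

*Step 1.* Terminate if $g^k=0$. Otherwise take $V_k\in\partial_BH(x^k)$ and $\Delta:=\max\{\Delta_{\min},\Delta_k\}$.

*Step 2.* Compute a maximizer $s$ of
$$\operatorname{pred}(s):=\Phi(x^k)-\tfrac12\|H(x^k)+V_ks\|_2^2\quad\text{subject to}\quad\|s\|\le\Delta. \tag{3.1}$$

*Step 3.* Put $\hat r:=(\Phi(x^k)-\Phi(x^k+s))/\operatorname{pred}(s)$. If $\hat r<\rho_1$, replace $\Delta$ by a number in $[\alpha_1\Delta,\alpha_2\Delta)$ and go back to Step 2. Otherwise set $x^{k+1}:=x^k+s$ and $\delta_k:=\Delta$. Set $\Delta_{k+1}:=\alpha\Delta$ if $\hat r\ge\rho_2$, and $\Delta_{k+1}:=\Delta$ if not.

*Remarks.* (i) Arithmetic is exact. Only accepted steps are counted as iterations.

(ii) By the *implemented version* we mean the variant in [12, section 8], without its numerical stopping tolerance. It uses the $l_\infty$ norm, $\Delta_{\min}=1$, $\Delta_1=100$, $\rho_1=10^{-4}$, and $\rho_2=0.75$, and it halves and doubles radii. In the numerator of $\hat r$ it replaces $\Phi(x^k)$ by
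$$\Psi_k:=\max\{\Phi(x^j):\max\{1,k-3\}\le j\le k\}.$$
The sequence $\{\Psi_k\}$ is nonincreasing.

The next estimates are standard.

**PROPOSITION 3.1.** *Let $F$ and $G$ be affine. Every solution $s$ of* (3.1) *satisfies*
$$\operatorname{pred}(s)\ge\tfrac12\|g^k\|_2\min\{\Delta,\|g^k\|_2/\Lambda\}, \tag{3.2}$$
$$\Phi(x^k+s)\le\Phi(x^k)-\operatorname{pred}(s)+\tfrac12\Lambda n\Delta^2. \tag{3.3}$$
*It is accepted if $\Delta\le(1-\rho_1)\|g^k\|_2/(\Lambda n)$. For the algorithm of Steps* 1–3,
$$\Phi(x^k)-\Phi(x^{k+1})\ge c\|g^k\|_2\min\{1,\|g^k\|_2/(\Lambda n)\}. \tag{3.4}$$

*Proof.* The Euclidean ball of radius $\Delta$ is feasible, so (3.2) is the Cauchy estimate [15]; see also [12, Lemma 5.1]. Inequality (3.3) follows from the Lipschitz continuity of $\nabla\Phi$ and from $\|s\|_2^2\le n\Delta^2$. Together they give the acceptance condition. Hence
$$\delta_k\ge\min\{\Delta_{\min},\ \alpha_1(1-\rho_1)\|g^k\|_2/(\Lambda n)\},$$
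and (3.4) follows from (3.2). □

## 4. A family of $P_0$ problems

Fix integers $m\ge3$ and $R$, and put
$$n:=2m+3,\qquad N:=R^{3^{m-2}},\qquad\beta:=N^{-2}.$$
In sections 4–6 we assume that $R\ge C_*n^2$, with $C_*$ sufficiently large in terms of the parameters of the algorithm. The symbol $o(1)$ denotes a quantity that tends to zero as $R\to\infty$, uniformly in $m$.

The unknown is $x=(p_0,w_0,a,p_1,w_1,\dots,p_m,w_m)$. Introduce the affine functions
$$y_i:=R-p_i,\qquad b:=\frac{3a+4y_0}5,\qquad t:=\frac{a-b}2,\qquad\sigma:=1+\frac{a+b}2,$$
$$B_0:=w_0,\qquad B_1:=w_1+12\sigma,\qquad B_i:=w_i+y_{i-1}\quad(2\le i\le m).$$
Our LCP is
$$\begin{aligned}
&0\le a\ \perp\ b\ge0,\\
&0\le p_i\ \perp\ B_i\ge0,\qquad 0\le w_i\ \perp\ R+y_i+w_i\ge0\qquad(0\le i\le m).
\end{aligned}\tag{4.1}$$

**PROPOSITION 4.1.** *The matrix $M$ of* (4.1) *is a $P_0$- and $R_0$-matrix. The entries of $M$ and $q$ are multiples of $1/5$ of absolute value at most $5R$, and $\|M\|_2\le C$.*

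*Proof.* The matrix is block lower triangular. Its diagonal blocks are $(3/5)$ and copies of $\begin{pmatrix}0&1\\-1&1\end{pmatrix}$, each of which is a $P_0$- and $R_0$-matrix. Principal minors of $M$ are products of principal minors of these blocks. The $R_0$ property follows by solving $\min\{x,Mx\}=0$ block by block. The statement on the entries is read off from (4.1). Finally, each row and column of $M$ has a bounded number of nonzero entries, all bounded. □

By section 2 and [12, Theorem 5.4], the residual on (4.1) tends to zero in every run of the algorithm. One solution is $p_0=R$ with all other unknowns zero.

It is convenient to use the coordinates $(v,z,w_0)$, where
$$v:=(t,\sigma,y_1,\dots,y_{m-1},w_1,\dots,w_m),\qquad z:=y_m.$$
The remaining unknowns are recovered from
$$a=t+\sigma-1,\qquad y_0=-2t+\tfrac12(\sigma-1). \tag{4.2}$$
Taking $(v,z,w_0)$ as the unknown turns (4.1) into an affine GCP with $\nabla F^T(\nabla G^T)^{-1}=M$. We call this the *GCP form*, and (4.1) the *LCP form*. The linear part of the change of variables and its inverse have bounded norm, and $\Lambda\le C$ in both forms.

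The construction combines two effects. The pairs with $i\ge1$ form a chain in which each link passes on only the cube of the force it receives. This produces a long valley in the direction of $z$ with a doubly exponentially small slope. (Repeated powers are the usual source of such small numbers in real algebraic geometry; see, e.g., [11].) A small slope alone does not stop a method that tries a long step at every iteration. The pair $(a,b)$ therefore supplies a second direction, that of $t$, in which the model is nearly flat although $\Phi$ is curved. An exact subproblem solution moves far in that direction, and so long steps are rejected.

Define
$$\mathcal B:=\{w_0=0,\ \|v\|_\infty\le\sqrt R,\ |z|\le R/2\},\qquad\mathcal T:=\{x\in\mathcal B:\Phi(x)\le6.1\}.$$
On $\mathcal B$ the two residuals with $i=0$ vanish, and
$$\Phi(v,z)=\tfrac12H_a^2+\sum_{i=1}^m\bigl[\theta(R-y_i,B_i)+\theta(R+y_i+w_i,w_i)\bigr], \tag{4.3}$$
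where
$$H_a:=\phi(a,b)=\sqrt{2(1-\sigma)^2+2t^2}+2(1-\sigma). \tag{4.4}$$
In particular, $\Phi$ is even in $t$.

Each term $\theta(r,B)$ in the sum has $R/4\le r\le2R$ and $|B|\le13\sqrt R$. With $\xi=B/r$, the function $\theta(r,B)/r^2$ is analytic in $\xi$ and has the expansion $\frac12\xi^2-\frac12\xi^3+O(\xi^4)$. Hence, in this range,
$$\begin{gathered}
\theta=(\tfrac12+o(1))B^2,\qquad\theta_B=(1+o(1))B,\qquad\theta_r=(\tfrac12+o(1))B^3/r^2,\\
\theta_{BB}=1+o(1),\qquad|\theta_{rB}|+|\theta_{rr}|\le CB^2/R^2 .
\end{gathered}\tag{4.5}$$

Let $e$ be the direction that increases $t$ by one and fixes the other coordinates in $(v,z,w_0)$. In the GCP form it is a coordinate vector. In the LCP form it increases $a$ by $1$ and $p_0$ by $2$.

**LEMMA 4.2.** *Let $x\in\mathcal T$.*

(a) *We have $\|v\|_2\le C$, $|\sigma|<\frac12$, $a<0$, $b<0$, and $3<\|H(x)\|_2<3.5$.*

(b) *The map $H$ has a Jacobian $V$ at $x$. All components of $Ve$ other than $(Ve)_a$ are zero, and $c|t|\le|(Ve)_a|\le C|t|$. In particular, $\|\nabla\Phi(x)\|_2\ge c|t|$.*

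(c) *Every solution $s$ of* (3.1) *at $x$ leaves $w_0$ equal to zero. If $x+s\in\mathcal T$, then $H_a(x)+(Vs)_a\ge1$.*

*Proof.* (a) By (4.5) and the inequality $B_1^2+w_1^2\ge72\sigma^2$,
$$\Phi\ge\tfrac12H_a^2+\tfrac{35}{72}\sum_{i=1}^m(B_i^2+w_i^2)\ge\tfrac12H_a^2+35\sigma^2 .$$
Thus $|\sigma|<\frac12$. If $|t|\ge1-\sigma$, then $H_a\ge4(1-\sigma)$, and
$$\Phi\ge8(1-\sigma)^2+35\sigma^2\ge280/43>6.1.$$
So $|t|<1-\sigma$, which means that $a,b<0$. The bound on $\sum(B_i^2+w_i^2)$ now gives $\|v\|_2\le C$. Finally, $H_a\ge(2+\sqrt2)(1-\sigma)$ gives $\Phi\ge5.8(1-\sigma)^2+35\sigma^2>4.9$. The bounds on the residual follow.

(b) No pair in (4.1) equals $(0,0)$, so $H$ is differentiable at $x$. Each residual with $i=0$ has partial derivative $-1$ in $w_0$ and zero in all other variables. The residuals with $i\ge1$ do not involve $t$. The assertions follow from (4.4) and from $e^T\nabla\Phi=H_a(Ve)_a$.

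(c) The $w_0$-component of $s$ enters the model only through the two rows with $i=0$, whose residuals are zero. If this component were nonzero, setting it to zero would preserve feasibility and improve the model.

Let $(a_+,b_+)$ be the value of $(a,b)$ at $x+s$. Euler's identity gives
$$H_a(x)+(Vs)_a=\nabla\phi(a,b)^T(a_+,b_+).$$
Both entries of $\nabla\phi(a,b)$ are at most $-1$, and $a_+,b_+<0$. The right side is therefore at least $-(a_++b_+)$, which exceeds $1$ by (a). □

For $|z|\le R/2$ and $x\in\mathcal T$, put
$$\Phi_*(z):=\min\{\Phi(v,z):\|v\|_\infty\le\sqrt R\},\qquad E(x):=\Phi(x)-\min_{\mathcal T}\Phi .$$

**LEMMA 4.3.** *The minimum defining $\Phi_*(z)$ is attained at a unique point $v^*(z)$, at which $\nabla_v\Phi=0$ and $t=0$. At this point, $B_mw_m\le0$ and*
$$\max\{|B_m|,|w_m|\}\le2|B_m|\le\beta. \tag{4.6}$$
*For all $x\in\mathcal T$,*
$$c\|v-v^*(z)\|_2^2\le\Phi(x)-\Phi_*(z)\le C\|\nabla_v\Phi(x)\|_2^2, \tag{4.7}$$
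$$\|v-v^*(0)\|_2^2\le C(E(x)+\beta^2),\qquad E(x)\le C\|\nabla\Phi(x)\|_2^2+\beta^2. \tag{4.8}$$

*Proof.* Consider the convex set $K:=\{v:\|v\|_\infty<\sqrt R,\ |t|<1-\sigma\}$. We first show that $\Phi(\cdot,z)$ is strongly convex on $K$ with modulus at least $c$.

The Hessian of $\theta$ is $\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$. It is positive definite wherever $\phi>0$, because the kernel of $\nabla^2\phi$ is the radial direction and the radial derivative of $\phi$ is nonzero there. Being homogeneous of degree zero, it is uniformly positive definite on the negative quadrant. This controls the variables $(t,\sigma)$.

By (4.5), the Hessian in $v$ of the sum in (4.3) differs by $o(1)$ from that of $\frac12\sum_{i\ge1}(B_i^2+w_i^2)$. The error is uniform in $m$, since each term involves a bounded number of variables and each variable occurs in a bounded number of terms. This quadratic form is uniformly positive definite in the coordinates of $v$ other than $t$. Strong convexity follows.

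Since $\Phi(0,z)=3+2\sqrt2<6.1$, Lemma 4.2(a) places every minimizer in the open set $K$. Hence the minimizer is unique and stationary, and (4.7) holds. Evenness gives $t=0$.

At $v^*(z)$, stationarity in $w_i$ reads
$$\theta_B(R-y_i,B_i)+(\theta_B+\theta_r)(R+y_i+w_i,w_i)=0.$$
By (4.5), $w_i=-(1+o(1))B_i$. For $1\le i<m$, stationarity in $y_i$ reads
$$\theta_B(R-y_{i+1},B_{i+1})=\theta_r(R-y_i,B_i)-\theta_r(R+y_i+w_i,w_i).$$
Consequently, for some constant $C_0\ge2$,
$$C_0|B_{i+1}|/R\le(C_0|B_i|/R)^3 .$$
Since $|B_1|\le C$, we may assume that $C_0|B_1|\le R^{1/9}$. As $m\ge3$, we obtain
$$2|B_m|\le R^{\,1-\frac89 3^{m-1}}\le R^{-2\cdot3^{m-2}}=\beta ,$$
which proves (4.6).

The variable $z$ enters (4.3) only through the first arguments of the two terms with $i=m$. By (4.5) and (4.6), for $|z|,|z'|\le R/2$,
$$|\Phi(v^*(z),z')-\Phi_*(z)|\le C|z-z'|\,|B_m(v^*(z))|^3/R^2\le\beta^2. \tag{4.9}$$
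Thus $\Phi_*$ varies by at most $\beta^2$, and $\Phi(v^*(0),z)-\Phi_*(z)\le2\beta^2$. Strong convexity gives $\|v^*(z)-v^*(0)\|_2\le C\beta$. These facts and (4.7) imply (4.8). □

## 5. Lower bound for the $l_\infty$ norm

In this section the starting point has $t=1/3$ and all other coordinates in $(v,z,w_0)$ equal to zero. In the LCP form this is
$$a=-\tfrac23,\qquad p_0=R+\tfrac76,\qquad p_1=\dots=p_m=R,\qquad w_0=\dots=w_m=0. \tag{5.1}$$
Its only nonzero residual is $H_a=2+\frac13\sqrt{20}$. Hence $\Phi(x^1)<6.1$ and $x^1\in\mathcal T$.

**THEOREM 5.1.** *Let $m\ge3$ and $R\ge C_*n^2$, and let the starting point be as above. Then*
$$3<\|H(x^k)\|_2<3.5\qquad\text{for }1\le k\le R^{3^{m-2}}$$
*in each of the following cases.*

(a) *The algorithm is applied to the LCP form or the GCP form, with the $l_\infty$ norm, arbitrary parameters, and arbitrary admissible reductions of the radius. Whenever* (3.1) *has several solutions, an extreme point of its solution set is taken.*

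(b) *The implemented version is applied to the GCP form, with arbitrary solutions of* (3.1).

*Proof.* The set $\mathcal T$ contains no solution and hence no stationary point, so the method does not terminate there.

(a) We first claim that an accepted step $s$ from $x^k\in\mathcal T$ to $x^{k+1}\in\mathcal T$ satisfies
$$|z^{k+1}-z^k|\le\delta_k\le C\|v^{k+1}-v^k\|_2. \tag{5.2}$$
The first inequality is the trust region constraint.

For the second, suppose that $|s_j|<\delta_k$ for every coordinate $j$ in the support of $e$. Then $s\pm\epsilon e$ is feasible for small $\epsilon>0$. By Lemma 4.2, this perturbation changes only the model residual $H_a+(V_ks)_a$, which is at least $1$. If $t^k\ne0$, one of the two signs improves the model, contrary to optimality. If $t^k=0$, both perturbed steps are optimal, contrary to the tie rule. So $|s_j|=\delta_k$ for some $j$ in the support of $e$. That coordinate is an affine function of $(t,\sigma)$, and (5.2) follows. In particular, $\delta_k\le C$.

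We now prove by induction that $x^k\in\mathcal T$ and $|z^k|\le R/4$ for $k\le N$. Suppose this holds up to some $k<N$. All earlier accepted radii are at most $C$, so every trial radius in iteration $k$ is at most $\max\{\Delta_1,\Delta_{\min},\alpha C\}$. By Lemma 4.2 and the size of $R$, we have $x^{k+1}\in\mathcal B$. Since $\Phi(x^{k+1})\le\Phi(x^1)$, it follows that $x^{k+1}\in\mathcal T$.

Write $E_j:=E(x^j)$. The gradient is bounded on $\mathcal T$, so (3.4) and (4.8) give
$$E_{j+1}\le E_j-\frac cn\|g^j\|_2^2,\qquad\text{hence}\qquad E_{j+1}-\beta^2\le\Bigl(1-\frac cn\Bigr)(E_j-\beta^2)$$
for $j\le k$. Using (4.8) again, we find
$$\|v^j-v^*(0)\|_2\le C\bigl(\exp(-cj/n)+\beta\bigr)\qquad(j\le k+1). \tag{5.3}$$
Summing (5.2) yields
$$|z^{k+1}|\le C(n+N\beta)\le C(n+1)\le R/4 .$$
This completes the induction, and Lemma 4.2(a) gives the conclusion.

(b) We use the same induction and add the assertion that
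$$t^{j+1}-t^j=\pm\delta_j\qquad\text{for all completed iterations }j. \tag{5.4}$$
Every radius has the form $2^i$ or $25\cdot2^i$ with $i\in\mathbb Z$. By (5.4) for $j<k$, the number $t^k$ lies in $\frac13+2^i\mathbb Z$ for some $i\le0$ with $2^i\ge\frac1{25}\min\{1,\delta_1,\dots,\delta_{k-1}\}$. Then $3t^k$ is a nonzero multiple of $2^i$, so
$$|t^k|\ge\tfrac1{75}\min\{1,\delta_1,\dots,\delta_{k-1}\}. \tag{5.5}$$
As before, $x^{k+1}\in\mathcal T$, because $\Phi(x^{k+1})\le\Psi_k\le\Phi(x^1)$. Since $t^k\ne0$, the proof of (5.2) needs no tie rule. It also gives (5.4) for $j=k$.

It remains to replace (5.3). Put $\bar E_j:=\Psi_j-\min_{\mathcal T}\Phi$. This sequence is bounded and nonincreasing, and $E_j\le\bar E_j$. Suppose that $j\le k$ and $\bar E_j\ge4\beta^2$. For each $i\le j$, one of the following holds.

* $\Psi_i-\Phi(x^i)\ge\bar E_j/2$. By (3.3), every radius with $\Lambda n\Delta^2\le\bar E_j$ is then accepted in iteration $i$.
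* $E_i\ge\bar E_j/2$. By (4.8), $\|g^i\|_2^2\ge c\bar E_j$, and the acceptance condition of Proposition 3.1 applies.

In either case $\delta_i\ge c\bar E_j^{1/2}/n$. Now (5.5) and Lemma 4.2(b) give $\|g^j\|_2\ge c\bar E_j^{1/2}/n$. By (3.2), the accepted step in iteration $j$ has predicted reduction at least $c\bar E_j/n^2$. Thus
$$E_{j+1}\le(1-c/n^2)\bar E_j .$$
So $\bar E_j$ contracts by this factor every four iterations until it falls below $4\beta^2$. Consequently (5.3) holds with $n^2$ in place of $n$, and $|z^{k+1}|\le C(n^2+1)\le R/4$. □

*Remark.* Take $R=\lceil C_*n^2\rceil$. The problem and the starting point then have $O(n)$ nonzero entries of $O(\log n)$ bits each, while the number of iterations is $2^{2^{\Omega(n)}}$. A solution lies within $l_\infty$ distance $R$ of the starting point.

## 6. Lower bound for the Euclidean norm

With a Euclidean trust region, the step in $t$ may be short when $t$ is very close to zero. We avoid this situation by placing the iterates on a stable zigzag across the valley. This resembles the classical behavior of steepest descent [1], except that here the step length is fixed by the sequence of halved radii.

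**THEOREM 6.1.** *Let $m\ge3$ and $R\ge C_*n^2$. Apply the algorithm to the LCP form with the Euclidean norm. Suppose that rejected radii are halved, $\rho_1\le1/10$, and $\Delta_1\le\Delta_{\min}$. Then there is a starting point with $\|x^1\|_\infty\le2R$ such that, for any choice of subproblem solutions,*
$$3<\|H(x^k)\|_2<3.5\qquad\text{for }1\le k\le R^{3^{m-2}}.$$

*Proof.* By Lemma 4.2(c) we may work in the hyperplane $w_0=0$. By (4.2),
$$da^2+dp_0^2=5\,dt^2+\tfrac54\,d\sigma^2.$$
We can therefore choose orthonormal coordinates, centered at $x^*:=(v^*(0),0)$, whose first member is $\sqrt5\,t$ and whose last member is $\pm z$. Since $x^*$ is not stationary, the sign can be chosen so that
$$\nabla\Phi(x^*)=(0,0,-f),\qquad f>0,$$
where the middle entry stands for all remaining coordinates.

Put $B:=|B_m(x^*)|$. Because $B_mw_m\le0$, the two terms of $\partial\Phi/\partial z$ have the same sign at $x^*$. Hence (4.5) and (4.6) give
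$$cB^3/R^2\le f\le\beta^3.$$
By strong convexity and (4.5),
$$\|v^*(z)-v^*(0)\|_2\le C\|\nabla_v\Phi(v^*(0),z)\|_2\le C|z|B^2/R^2 .$$
Thus $|B_m(v^*(z))|\le CB$, and (4.9) shows that
$$|\Phi_*(z)-\Phi_*(z')|\le Cf|z-z'|. \tag{6.1}$$

By evenness in $t$, strong convexity, and (4.5),
$$\nabla^2\Phi(x^*)=\operatorname{diag}(\kappa,Q,0)+O(\beta^2),$$
where $\kappa$ and the eigenvalues of $Q$ lie in $[c,C]$. At $t=0$, the Hessian of $H_a$ has only a $tt$-entry, and $Ve=0$. The other residuals have Hessians of order $1/R$. Therefore $V^TV=\operatorname{diag}(0,Q,0)+o(1)$ at $x^*$.

By the sparsity of (4.3), both $\nabla^2\Phi$ and $V$ are Lipschitz on a ball of fixed radius about $x^*$, uniformly in $m$. Also, $N^2f=o(1)$ and $N\beta^2=o(1)$. Consequently, at every point
$$x=x^*+f\,(U/\kappa,\eta,\zeta),\qquad|U|+\|\eta\|_2\le C,\quad|\zeta|\le CN, \tag{6.2}$$
we have
$$\begin{gathered}
\nabla\Phi=f\,[(U,Q\eta,-1)+o(1)],\\
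\nabla^2\Phi=\operatorname{diag}(\kappa,Q,0)+o(1),\qquad V^TV=\operatorname{diag}(0,Q,0)+o(1).
\end{gathered}\tag{6.3}$$

Choose $\Delta^*=2^{-j}\Delta_{\min}$ so that $d:=\kappa\Delta^*/f\in[3,6)$, and put
$$\rho:=4/d^2\in(\tfrac19,\tfrac49],\qquad U^*:=\sqrt{d^2/4-1}.$$
We start from $(U,\eta,\zeta)=(U^*,0,0)$. We shall prove by induction that, for $k\le N$, the iterate $x^k$ has the form (6.2) with
$$\bigl||U|-U^*\bigr|\le\epsilon_1,\qquad\|\eta\|_2\le\epsilon_2,\qquad|\zeta|\le6k/\kappa, \tag{6.4}$$
and that iteration $k$ opens with radius $\Delta_{\min}$. The constants $\epsilon_1,\epsilon_2\in(0,\frac12)$ are fixed below. Points satisfying (6.4) lie in $\mathcal T$, so this will prove the theorem.

Let $x=x^k$ satisfy (6.4). A subproblem solution satisfies
$$(V^TV+\lambda I)s=-\nabla\Phi(x),\qquad\lambda\ge0,\qquad\lambda(\Delta-\|s\|_2)=0. \tag{6.5}$$

*Long steps are rejected.* Suppose $s$ is accepted for some $\Delta\le\Delta_{\min}$. Then $x+s\in\mathcal T$. The first coordinate of the identity $\lambda s=-V^T(H+Vs)$, together with Lemma 4.2, gives
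$$\lambda|s_1|\ge c|t|\ge cf.$$
Hence $\lambda>0$ and $\Delta=\|s\|_2\le Cf/\lambda$, so $|s_1|\ge c\Delta$. Let $t_+$ and $z_+$ be the coordinates of $x+s$. By (4.7) and (6.1),
$$ct_+^2\le\Phi(x+s)-\Phi_*(z_+)\le\Phi(x)-\Phi_*(z)+Cf\Delta\le Cf^2+Cf\Delta .$$
Since $|t|\le Cf$, it follows that $\Delta^2\le C(f^2+f\Delta)$. Thus $\Delta\le Cf$, with a constant independent of $\epsilon_1$ and $\epsilon_2$.

*The accepted radius is $\Delta^*$.* Let $\Delta=fd'/\kappa$ with $d\le d'\le C$. The last coordinate of (6.5), with (6.3), gives $\lambda\ge c$. Then $\|s\|_2=\Delta$, which gives $\lambda\le C$. Solving (6.5), we obtain
$$s=f\bigl[(-U/\lambda,\ -(Q+\lambda I)^{-1}Q\eta,\ 1/\lambda)+o(1)\bigr], \tag{6.6}$$
$$\frac\kappa\lambda=\frac{d'}{\sqrt{1+U^2}}+O(\epsilon_2)+o(1).$$
The predicted reduction is $f^2[(1+U^2)/\lambda+O(\epsilon_2)+o(1)]$. By (6.3), it exceeds the actual reduction by $f^2[\kappa U^2/(2\lambda^2)+o(1)]$. Therefore
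$$\hat r=1-\frac{d'U^2}{2(1+U^2)^{3/2}}+O(\epsilon_2)+o(1)=1-\frac{d'}d(1-\rho)+O(\epsilon_1+\epsilon_2)+o(1).$$
The main term equals $\rho>1/9$ for $d'=d$, and it is at most $-1/9$ for $d'\ge2d$. For small $\epsilon_1,\epsilon_2$ and large $R$, the halving therefore stops exactly at $\Delta^*$. Since $\alpha\Delta^*\le\Delta_{\min}$, the next iteration again opens with $\Delta_{\min}$.

*The conditions* (6.4) *persist.* By (6.6), the new coordinates satisfy
$$\|\eta_+\|_2\le(1-c)\|\eta\|_2+o(1),\qquad|U_+|=\chi(|U|)+O(\epsilon_2)+o(1),$$
where
$$\chi(U):=U\Bigl(\frac d{\sqrt{1+U^2}}-1\Bigr).$$
Here $\chi(U^*)=U^*$ and $|\chi'(U^*)|=|2\rho-1|\le7/9$. Choose first $\epsilon_1$ small, then $\epsilon_2$ small relative to $\epsilon_1$, and finally $C_*$ large. The first two conditions in (6.4) are then preserved. The third is preserved because $\|s\|_2=\Delta^*\le6f/\kappa$. □

## 7. Upper bounds

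For an integer $h\ge2$, say that an LCP has *height* $h$ if all entries of $M$ and $q$ are multiples of $1/h$ of absolute value at most $h$. Problem (4.1) has height $5R$. This section concerns the algorithm of Steps 1–3, with either norm and arbitrary parameters.

**THEOREM 7.1.** *Consider an LCP of order $n$ and height $h$ with an $R_0$-matrix. Suppose that every stationary point of $\Phi$ is a solution, as is the case for a $P_0$-matrix. If $\|x^1\|_\infty\le h$ and $0<\epsilon\le1$, then the algorithm reaches $\|H(x^k)\|_2\le\epsilon$ within $C(h/\epsilon)^{2^{O(n)}}$ iterations.*

*Proof.* We may assume that $1/\epsilon$ is an integer. Take an integer $L\le(nh)^{O(1)}$ with $\|H(x^1)\|_2^2\le L$. In the variables $(x,r,\xi,\eta)\in\Re^{4n}$, put $\tilde H_i:=r_i-x_i-F_i(x)$ and impose
$$x_i=r_i\xi_i,\qquad F_i(x)=r_i\eta_i,\qquad\xi_i^2+\eta_i^2=1,\qquad r_i\ge0,\qquad\epsilon^2\le\|\tilde H\|_2^2\le L.$$
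On this set $\tilde H=H(x)$, and
$$\nabla\Phi(x)=\operatorname{diag}(\xi_i-1)\tilde H+M^T\operatorname{diag}(\eta_i-1)\tilde H. \tag{7.1}$$
The set is compact because $M$ is an $R_0$-matrix.

The squared norm of (7.1) is a polynomial of degree four, and by hypothesis it has no zero on the set. After denominators are cleared, all coefficients are bounded by $(nh/\epsilon)^{O(1)}$. Lemma 2.1 gives
$$\|g^k\|_2\ge(h/\epsilon)^{-2^{O(n)}}\qquad\text{whenever }\|H(x^k)\|_2\ge\epsilon .$$
Since $\Lambda\le(nh)^{O(1)}$, summing (3.4) proves the claim. □

Let $W(n,h)$ be the largest number of iterations needed to reach $\|H\|_2\le1$. The maximum is taken over all LCPs of order $n$ and height $h$ with a $P_0$- and $R_0$-matrix, all starting points with $\|x^1\|_\infty\le h$, and all runs. Theorems 5.1, 6.1, and 7.1 give the following result.

**COROLLARY 7.2.** *Use either the $l_\infty$ norm with arbitrary parameters, or the Euclidean norm under the parameter assumptions of Theorem* 6.1. *For odd $n\ge9$ and $h=5R$ with an integer $R\ge C_*n^2$,*
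$$W(n,h)=h^{2^{\Theta(n)}}.$$

For comparison, the second exponential is absent in the two most familiar subclasses. The proof makes the usual stationary point arguments [7, 10] quantitative.

**PROPOSITION 7.3.** *In Theorem* 7.1, *suppose that $M$ is a $P$-matrix or a positive semidefinite $R_0$-matrix. Then $C(nh)^{O(n)}\epsilon^{-6}$ iterations suffice.*

*Proof.* Keep the notation of (7.1), and write $V=-(D+D'M)$ with $D_i=1-\xi_i$ and $D_i'=1-\eta_i$. These numbers lie in $[0,2]$, and $D_i+D_i'\ge\frac12$.

For a $P$-matrix, every principal minor is at least $h^{-n}$. Expansion in principal minors gives $|\det V|\ge(2h)^{-n}$. Hence $\|\nabla\Phi\|_2\ge(nh)^{-O(n)}\|H\|_2$.

For a positive semidefinite matrix, the identity $2r_i^2D_iD_i'=H_i^2$ gives
$$2\|H\|_2\|\nabla\Phi\|_2\ge-(D'H)^T\nabla\Phi\ge\sum_iD_iD_i'H_i^2\ge\frac{\|H\|_2^4}{2n\max_ir_i^2}.$$
The minimum of $\|\min\{x,Mx\}\|_\infty$ over $\|x\|_\infty=1$ is positive, and it is the value of one of finitely many linear programs with data from $M$. By Cramer's rule it is at least $(nh)^{-O(n)}$. Hence $\max_ir_i\le(nh)^{O(n)}$ on the initial level set.

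In both cases $\|g^k\|_2\ge(nh)^{-O(n)}\epsilon^3$ as long as $\|H(x^k)\|_2\ge\epsilon$, and (3.4) applies. □

## 8. Conclusions

We have determined, up to the constant in the top exponent, the worst-case number of iterations of the trust region method of [12] on LCPs with $P_0$- and $R_0$-matrices, in the settings of Corollary 7.2. The number is doubly exponential in the dimension, although the level sets are bounded and every stationary point is a solution. The absence of other stationary points is thus a very weak guarantee: problem (4.1) has a point with residual above $3$ and a doubly exponentially small gradient, which any fixed gradient tolerance accepts as stationary for large $n$.

Two questions remain open. The Euclidean lower bound uses a starting point very close to the floor of the valley, and we do not know whether a starting point with a short encoding suffices. In addition, the solution set of (4.1) is compact but is not a singleton. It would be of interest to decide whether the same growth occurs when the solution is unique and R-regular in the sense of [12].

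## REFERENCES

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[3] C. Chen and Y. Xia, *Linear flip complexity of the Gauss–Southwell rule for absolute value equations*, preprint, arXiv:2609.12763, 2026.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

[5] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming, 75 (1996), pp. 407–439.

[6] J.-P. Dussault, M. Frappier, and J. Ch. Gilbert, *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem*, EURO J. Comput. Optim., 7 (2019), pp. 359–380.

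[7] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM J. Optim., 7 (1997), pp. 225–247.

[8] Y. Fathi, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Math. Programming, 17 (1979), pp. 335–344.

[9] A. Fischer, *A special Newton-type optimization method*, Optimization, 24 (1992), pp. 269–284.

[10] C. Geiger and C. Kanzow, *On the resolution of monotone complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 155–173.

[11] G. Jeronimo, D. Perrucci, and E. Tsigaridas, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255.

[12] H. Jiang, M. Fukushima, L. Qi, and D. Sun, *A trust region method for solving generalized complementarity problems*, SIAM J. Optim., 8 (1998), pp. 140–157.

[13] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

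[14] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, preprint, arXiv:2607.26622, 2026.

[15] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, eds., Academic Press, New York, 1975, pp. 1–27.

[16] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, preprint, arXiv:2606.30202, 2026.

[17] P. Tseng, *Growth behavior of a class of merit functions for the nonlinear complementarity problem*, J. Optim. Theory Appl., 89 (1996), pp. 17–37.
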